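\documentclass[12pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{Pr}}
\newcommand{\eps}{\varepsilon}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{Validity of the weighted bootstrap for goodness-of-fit testing: A short proof based on halving the sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kojadinovic and Yan showed that the {\em empirical process with estimated parameters} can be resampled by means of a {\em weighted bootstrap}, for any Donsker class and any standardized multipliers in the Lorentz space $L_{2,1}$. Their proof rests on the functional multiplier central limit theorem, whose usual derivation needs symmetrization, the Hoffmann-J{\o}rgensen inequality and a bound on the tail of the envelope function. A proof that uses none of these tools is given in this note. Comparing a sample with its two halves yields a one-line recursion for the tail of the supremum of the empirical process. Integrating the recursion turns a bound in probability into a bound in mean, which then passes to the multiplier process through the level sets of the multipliers. The same comparison gives the weak convergence of the multiplier process and controls the effect of estimating the influence function. No entropy, measurability or additional moment condition is required.
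\end{abstract}

\section{Introduction}

Consider i.i.d.\ observations $X_1,\dots,X_n$ with distribution $P$ on $\Rset^d$, and a model $\{P_\theta : \theta \in \OO\}$ indexed by an open set $\OO \subset \Rset^p$. A classical way to decide between
$$
H_0 : P \in \{P_\theta : \theta \in \OO\} \qquad \mbox{and} \qquad H_1 : P \notin \{P_\theta : \theta \in \OO\}
$$
is to measure the size of the process
\begin{equation}
\label{test_process}
f \mapsto \sqrt{n} (\Pn f - P_{\theta_n} f), \qquad f \in \FF,
\end{equation}
where $\Pn$ is the empirical measure, $\theta_n$ estimates the parameter, and $\FF$ is a class of functions. Indicators of lower-left orthants lead to the Kolmogorov--Smirnov and Cram\'er--von Mises statistics.

The null limit of~(\ref{test_process}) generally depends on the model and on the estimator \citep{Dur73}, so that critical values are often obtained by resampling. The parametric bootstrap \citep{StuGonPre93} refits the model for each replicate. The weighted bootstrap \citep{Bur00} only draws new random weights. Its validity for an arbitrary Donsker class is the main theoretical result of \citet[Propositions~1 and~2]{KojYan12}.

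Most of the work behind that result is done by the multiplier central limit theorem, which Kojadinovic and Yan quote from \citet[Theorem~10.1 and Corollary~10.3]{Kos08}. The standard proof of this theorem \citep[Theorem~2.9.2]{vanWel96} has two stages. First, asymptotic equicontinuity in probability is upgraded to equicontinuity in mean. This takes symmetrization, a weak second moment for the envelope and the Hoffmann-J{\o}rgensen inequality (Section~2.3.2 of that book). Second, the symmetrized process is compared with the multiplier process by an inequality of Pisier and Fernique \citep[see][]{GinZin84,LedTal86}, proved by ordering the multipliers and summing by parts. \citet{HanWel19} sharpened the second stage, but their derivation of the theorem still starts from the first. Once the multiplier theorem is available, Kojadinovic and Yan treat the estimated influence function by a continuous mapping argument on a product of semimetric spaces.

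The aim of this note is to replace this chain of results by one elementary lemma. If one half of a sample has a large empirical process and the other half has a small one, then the whole sample has a large one. This can happen in two disjoint ways. As a consequence, if the supremum of the empirical process exceeds $\eps$ with probability at most $1/4$ for all large sample sizes, then its worst-case tail $q$ over those sample sizes satisfies
$$
q(\sqrt{2}\, t + \eps) \leq \tfrac{2}{3} \, q(t), \qquad t \geq 0.
$$
Since $\frac{2}{3}\sqrt{2} < 1$, integrating gives $\int_0^\infty q \leq 18 \eps$, and this replaces the whole first stage. For the second, the multiplier process is written as an integral of sums over random subsamples, so that random signs never enter.

Several of the ideas are borrowed. The use of two independent copies with the recursion $t \mapsto \sqrt{2}\,t + \eps$ goes back to \citet{Fer70} for Gaussian seminorms, and \citet{deA75} argued similarly for stable ones. That normalized sums which are bounded in probability have bounded first moments is classical \citep[Section~10.1]{LedTal91}. Decomposing the multipliers into level sets is the idea behind the Pisier--Fernique inequality, and the use of a concave majorant followed by dominated convergence is as in \citet{HanWel19}. Evaluating an equicontinuous process at an estimated index is standard \citep[Lemma~19.24]{van98}. The step that we have not seen elsewhere is to apply the two-copy argument to the supremum of the tails over all large sample sizes, where neither stability nor symmetry is needed, and thereby to dispense with the machinery listed above.

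The second section contains the framework and the statements, together with a clarification of the hypothesis under $H_1$. Complete proofs are given in the appendix.

\section{The weighted bootstrap for goodness-of-fit testing}

We use the notation and conventions of \citet{vanWel96}. Thus $Pf = \int f \dd P$, $\Pn = n^{-1}\sum_{i=1}^n \delta_{X_i}$, $\Gn = \sqrt{n}(\Pn - P)$ and $\|z\|_\HH = \sup_{h \in \HH} |zh|$. The observations and the multipliers introduced below are the coordinates of a product probability space, on which $\Prob^*$ and $\E^*$ denote outer probability and outer expectation. The symbols $o_P$ and $O_P$ refer to outer probability, and $\leadsto$ to weak convergence. Throughout, $\FF$ is a $P$-Donsker class of measurable functions: $\Gn \leadsto \G_P$ in $\ell^\infty(\FF)$, where $\G_P$ is a tight $P$-Brownian bridge.

\subsection{Theoretical results}

The multipliers $Z_1,Z_2,\dots$ are i.i.d.\ and independent of the observations, with
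$$
\E Z_1 = 0, \qquad \E Z_1^2 = 1, \qquad \|Z_1\|_{2,1} = \int_0^\infty \{\Prob(|Z_1| > t)\}^{1/2} \dd t < \infty.
$$
Writing $\bar Z$ for the average of $Z_1,\dots,Z_n$, set
\begin{equation}
\label{multiplier}
\Gn' = \frac{1}{\sqrt{n}} \sum_{i=1}^n Z_i (\delta_{X_i} - P), \qquad
\Gn'' = \frac{1}{\sqrt{n}} \sum_{i=1}^n (Z_i - \bar Z) \delta_{X_i} = \Gn' - \bar Z \, \Gn.
\end{equation}

Let $\psi_\theta : \Rset^d \to \Rset^p$, $\theta \in \OO$, be measurable functions, and let $\theta_n$ take its values in $\OO$. The conditions are those of \citet{KojYan12}. For every $\theta_0 \in \OO$:
\begin{enumerate}[({A}1)]
\item the $\ell^\infty(\FF)$-valued map $\theta \mapsto P_\theta$ has a Fr\'echet derivative at $\theta_0$, that is, a bounded function $\dot P_{\theta_0} : \FF \to \Rset^p$ with
$\| P_\theta - P_{\theta_0} - (\theta - \theta_0)^\top \dot P_{\theta_0} \|_\FF = o(\|\theta - \theta_0\|)$;
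\item $\sup_{f \in \FF} \| \dot P_\theta f - \dot P_{\theta_0} f \| \to 0$ as $\theta \to \theta_0$;
\item for some $\delta > 0$, each coordinate class $\{\psi_{\theta,j} : \|\theta - \theta_0\| < \delta\}$, $j \in \{1,\dots,p\}$, is $P$-Donsker;
\item $P \|\psi_\theta - \psi_{\theta_0}\|^2 \to 0$ as $\theta \to \theta_0$;
\item if $P = P_{\theta_0}$, then $P \psi_{\theta_0} = 0$, $P\|\psi_{\theta_0}\|^2 < \infty$ and $\sqrt{n}(\theta_n - \theta_0) = \Gn \psi_{\theta_0} + o_P(1)$.
\end{enumerate}
For a process $V$ indexed by $\FF$ and by the coordinates of $\psi_\theta$, let $L_\theta V$ denote the corrected process
$$
f \mapsto V f - (V \psi_\theta)^\top \dot P_\theta f, \qquad f \in \FF.
$$
Finally, let $\G_P'$ be an independent copy of $\G_P$, both being indexed also by the coordinates of $\psi_{\theta_0}$. The next two statements are proved in Appendix~\ref{proofs}.

\begin{prop}
\label{propH0}
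Suppose that $P = P_{\theta_0}$ for some $\theta_0 \in \OO$ and that (A1)--(A5) hold. Then, in $\{\ell^\infty(\FF)\}^3$,
$$
\left( \sqrt{n}(\Pn - P_{\theta_n}), \, L_{\theta_n} \Gn', \, L_{\theta_n} \Gn'' \right) \leadsto
\left( L_{\theta_0} \G_P, \, L_{\theta_0} \G_P', \, L_{\theta_0} \G_P' \right).
$$
\end{prop}

\begin{prop}
\label{propH1}
Suppose that (A1)--(A4) hold and that, under $P$, $\theta_n$ converges in probability to some $\theta_0 \in \OO$. Then, in $\{\ell^\infty(\FF)\}^2$,
$$
\left( L_{\theta_n} \Gn', \, L_{\theta_n} \Gn'' \right) \leadsto \left( L_{\theta_0} \G_P', \, L_{\theta_0} \G_P' \right).
$$
If, in addition, $P$ lies outside the model as a functional on $\FF$, or merely if $Pf \neq P_{\theta_0} f$ for some $f \in \FF$, then $\sqrt{n} \|\Pn - P_{\theta_n}\|_\FF \to \infty$ in probability.
\end{prop}

\subsection{The goodness-of-fit procedure}

In practice, a statistic computed from~(\ref{test_process}) is compared with $N$ replicates computed from $L_{\theta_n} \Gn''$ with independent sequences of multipliers. The proof covers this situation: in the second step of Lemma~\ref{joint}, one uses $N+1$ copies of the index set instead of two. Under $H_0$, the process~(\ref{test_process}) and its $N$ replicates thus converge jointly to independent copies of $L_{\theta_0} \G_P$. We refer to \citet[Lemma~3.1]{BucKoj19} for the equivalence between such a statement and the conditional formulation of bootstrap consistency.

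\subsection{About the assumptions}

Proposition~\ref{propH1} differs from its original formulation in two respects. First, Kojadinovic and Yan assume that $\sqrt{n}(\theta_n - \theta_0)$ converges in distribution, whereas consistency is enough.

Second, they write the alternative as $P \notin \{P_\theta : \theta \in \OO\}$. For the divergence statement, this has to be understood as an assertion about functionals on $\FF$, which is how their proof uses it. The two readings agree whenever $\FF$ determines distributions, as the orthants do. In general, the condition that we state cannot be dropped. Indeed, if $P$ and $P_{\theta_0}$ agree on $\FF$ and $\sqrt{n}(\theta_n - \theta_0) = O_P(1)$, then (A1) shows that
$$
\sqrt{n}(\Pn - P_{\theta_n}) = \Gn - \sqrt{n}(P_{\theta_n} - P_{\theta_0}) = O_P(1) \qquad \mbox{in } \ell^\infty(\FF).
$$
For an example, take $\FF = \{x \mapsto x\}$, $P_\theta = N(\theta,1)$, $\psi_\theta(x) = x - \theta$, the sample mean as $\theta_n$, and $P$ uniform on $[0,1]$. Then~(\ref{test_process}) vanishes identically.

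\appendix

\section{Proofs of the propositions}
\label{proofs}

Besides the multivariate central limit theorem and the continuous mapping and Slutsky theorems, we use three foundational facts from \citet{vanWel96}. None of them involves multipliers or moment bounds.
\begin{enumerate}[({F}1)]
\item {\em Measurable covers} (Lemmas~1.2.1, 1.2.2 and~1.2.5). Any map $T$ with values in $[0,\infty]$ has a measurable majorant $T^*$ that lies a.s.\ below all others. It satisfies $\Prob^*(T > t) = \Prob(T^* > t)$ and $\E^* T = \E T^*$. If $T$ depends on only some coordinates of a product space, then $T^*$ may be computed on the corresponding factor.

\item {\em Donsker classes} (Section~2.1.2). Let $\rho(f,g)$ be the standard deviation of $f-g$ under $P$, and put $\GG_r = \{f - g : f,g \in \GG, \, \rho(f,g) < r\}$. A $P$-Donsker class $\GG$ consists of square-integrable functions, is totally bounded for $\rho$, and satisfies, with $V_n = \Gn$,
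\begin{equation}
\label{equi}
\lim_{r \downarrow 0} \limsup_{n \to \infty} \Prob^*( \|V_n\|_{\GG_r} > \eta ) = 0 \qquad \mbox{for all } \eta > 0.
\end{equation}

\item {\em Weak convergence} (Lemma~1.5.3, Theorems~1.5.4 and~1.5.7). Suppose that a sequence of bounded processes on a totally bounded semimetric space is asymptotically uniformly equicontinuous in probability, and that its finite-dimensional distributions converge. Then it converges weakly to a tight limit, whose law is determined by its finite-dimensional distributions.
\end{enumerate}

The first lemma is the core of the argument.

\begin{lem}
\label{comparison}
Let $\HH$ be a class of $P$-integrable functions and let $\eps > 0$. If there is an integer $k_0 \geq 1$ such that $\Prob^*(\|\G_k\|_\HH > \eps) \leq 1/4$ for all $k \geq k_0$, then
$$
\limsup_{n \to \infty} \E^* \|\Gn'\|_\HH \leq 36 \, \eps \, \|Z_1\|_{2,1}.
$$
\end{lem}

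\begin{proof}
For a finite set $I$ of indices, let $M_I$ be the measurable cover of $\|\sum_{i \in I} (\delta_{X_i} - P)\|_\HH$, with $M_\emptyset = 0$. By (F1), we may take it to be a function of $(X_i)_{i \in I}$ whose law depends only on $|I|$. If $I$ and $J$ are disjoint, then $M_I$ and $M_J$ are independent, and the triangle inequality together with the minimality of the cover gives
\begin{equation}
\label{triangle}
M_I \leq M_{I \cup J} + M_J \qquad \mbox{a.s.}
\end{equation}

{\em Halving the sample.} Put $q(t) = \sup_{k \geq k_0} \Prob^*(\|\G_k\|_\HH > t)$, a nonincreasing function of $t \geq 0$. Let $I$ and $J$ be disjoint, of the same size $k \geq k_0$. The event
$$
\left\{ M_I > (\sqrt{2}\,t + \eps)\sqrt{k}, \;\; M_J \leq \eps \sqrt{k} \right\}
$$
and the event obtained by exchanging $I$ and $J$ are disjoint. By~(\ref{triangle}), each of them a.s.\ implies that $M_{I \cup J} > t\sqrt{2k}$. Hence $2 \cdot \frac{3}{4} \cdot \Prob^*(\|\G_k\|_\HH > \sqrt{2}\,t + \eps) \leq q(t)$, and taking the supremum over $k$ gives $q(\sqrt{2}\,t + \eps) \leq \frac{2}{3} q(t)$. For every finite $u > 0$, it follows that
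$$
\int_0^u q(t) \, \dd t \leq \eps + \sqrt{2} \int_0^u q(\sqrt{2}\,t + \eps) \, \dd t \leq \eps + \frac{2\sqrt{2}}{3} \int_0^u q(t) \, \dd t.
$$
As $2\sqrt{2}/3 < 17/18$, we obtain $\int_0^\infty q \leq 18\eps$. Thus $\E M_I \leq 18 \eps \sqrt{|I|}$ whenever $|I| \geq k_0$. For an arbitrary nonempty $I$, apply~(\ref{triangle}) with $|J| = k_0$ and use this bound for $I \cup J$ and for $J$. With $c = 36 \eps \sqrt{k_0}$, the outcome is that, for all finite $I$,
\begin{equation}
\label{mean}
\E M_I \leq \varphi(|I|), \qquad \mbox{where} \quad \varphi(x) = 18 \eps \sqrt{x} + c \min(1,x).
\end{equation}

{\em Level sets of the multipliers.} Let $I_t = \{i \leq n : Z_i > t\}$, $J_t = \{i \leq n : Z_i < -t\}$ and $\pi_t = \Prob(|Z_1| > t)$. Since $Z_i = \int_0^\infty \{\1(i \in I_t) - \1(i \in J_t)\} \, \dd t$,
$$
\sqrt{n} \, \|\Gn'\|_\HH \leq \int_0^\infty (M_{I_t} + M_{J_t}) \, \dd t.
$$
The integrand is jointly measurable, because $I_t$ and $J_t$ take finitely many values. These sets are independent of the observations and have expected size at most $n \pi_t$, and $\varphi$ is concave and increasing. By~(\ref{mean}) and Jensen's inequality, $\E M_{I_t}$ and $\E M_{J_t}$ are therefore at most $\varphi(n \pi_t)$. Fubini's theorem yields
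$$
\E^* \|\Gn'\|_\HH \leq 36 \, \eps \, \|Z_1\|_{2,1} + 2c \int_0^\infty \min \left( n^{-1/2}, \, n^{1/2} \pi_t \right) \dd t.
$$
The last integrand tends to zero and is at most $\sqrt{\pi_t}$, so the integral tends to zero by dominated convergence.
\end{proof}

We now deduce the joint convergence that \citet[Lemma~1]{KojYan12} obtain from the multiplier central limit theorem.

\begin{lem}
\label{joint}
If (A1)--(A4) hold and $\theta_n \to \theta_0 \in \OO$ in probability, then, in $\{\ell^\infty(\FF)\}^3$,
$$
\left( L_{\theta_0} \Gn, \, L_{\theta_n} \Gn', \, L_{\theta_n} \Gn'' \right) \leadsto
\left( L_{\theta_0} \G_P, \, L_{\theta_0} \G_P', \, L_{\theta_0} \G_P' \right).
$$
\end{lem}

\begin{proof}
{\em Equicontinuity.} Let $\GG$ be $P$-Donsker and let $\eps > 0$. By (F2), Lemma~\ref{comparison} applies to $\HH = \GG_r$ for all small $r$. Since $\eps$ is arbitrary, Markov's inequality shows that~(\ref{equi}) also holds with $V_n = \Gn'$.

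{\em Fixed parameter.} View $(\Gn, \Gn \psi_{\theta_0}, \Gn', \Gn' \psi_{\theta_0})$ as a single process indexed by two disjoint copies of $\FF$ and $2p$ isolated points. Equicontinuity holds on each copy by~(\ref{equi}). For a finite vector $g$ of square-integrable functions, $(\Gn g, \Gn' g)$ is a normalized sum of i.i.d.\ copies of
$$
\big( g(X_1) - Pg, \; Z_1 \{g(X_1) - Pg\} \big).
$$
The two blocks of this vector are uncorrelated because $\E Z_1 = 0$, and they have the same covariance matrix because $\E Z_1^2 = 1$. By the central limit theorem and (F3), the process converges weakly to $(\G_P, \G_P \psi_{\theta_0}, \G_P', \G_P' \psi_{\theta_0})$. As $\dot P_{\theta_0}$ is bounded, the continuous mapping theorem gives
\begin{equation}
\label{fixed}
(L_{\theta_0} \Gn, L_{\theta_0} \Gn') \leadsto (L_{\theta_0} \G_P, L_{\theta_0} \G_P').
\end{equation}

{\em Estimated parameter.} Let $V_n$ be $\Gn$ or $\Gn'$, and let $\GG$ be the $j$th class in (A3). For each $r > 0$, (A4) implies that $\psi_{\theta_n,j} - \psi_{\theta_0,j} \in \GG_r$ except on a set whose outer probability tends to zero. Hence $V_n(\psi_{\theta_n} - \psi_{\theta_0}) = o_P(1)$ by~(\ref{equi}). Using (A2) and $V_n \psi_{\theta_0} = O_P(1)$, we get, uniformly on $\FF$,
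$$
L_{\theta_0} V_n - L_{\theta_n} V_n = \{V_n (\psi_{\theta_n} - \psi_{\theta_0})\}^\top \dot P_{\theta_n} + (V_n \psi_{\theta_0})^\top (\dot P_{\theta_n} - \dot P_{\theta_0}) = o_P(1).
$$
In particular, $L_{\theta_n} \Gn = O_P(1)$. Since $\bar Z = o_P(1)$, it follows from~(\ref{multiplier}) that $L_{\theta_n} \Gn'' = L_{\theta_n} \Gn' + o_P(1)$. Both $L_{\theta_n} \Gn'$ and $L_{\theta_n} \Gn''$ are thus equal to $L_{\theta_0} \Gn' + o_P(1)$, and~(\ref{fixed}) completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{propH0}]
By (A5), $\sqrt{n}(\theta_n - \theta_0) = \Gn \psi_{\theta_0} + o_P(1) = O_P(1)$. Lemma~\ref{joint} therefore applies, and it remains to note that, by (A1), uniformly on $\FF$,
\[
\sqrt{n}(\Pn - P_{\theta_n}) = \Gn - \sqrt{n}(\theta_n - \theta_0)^\top \dot P_{\theta_0} + o_P(1) = L_{\theta_0} \Gn + o_P(1). \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{propH1}]
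The weak convergence is contained in Lemma~\ref{joint}. Next, choose $f \in \FF$ with $Pf \neq P_{\theta_0} f$. By the law of large numbers and (A1), $\Pn f - P_{\theta_n} f$ converges in probability to the nonzero number $Pf - P_{\theta_0} f$. Consequently, $\sqrt{n}\|\Pn - P_{\theta_n}\|_\FF \geq \sqrt{n}|\Pn f - P_{\theta_n} f| \to \infty$ in probability.
\end{proof}

\end{document}
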